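\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amssymb,mathtools,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\tb}[1]{\widetilde{\mathbf{#1}}}
\newcommand{\hb}[1]{\widehat{\mathbf{#1}}}
\newcommand{\cP}{\bm{\mathcal P}}
\newcommand{\ts}{\widetilde\sigma}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\tS}{\widetilde{\bm\Sigma}}
\newcommand{\eps}{\varepsilon_{\mathrm{svd}}}
\newcommand{\Hi}{{\mathbf H^{-1}}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}

\title{Tolerance-independent deflation bounds for\\ symmetric quasi-definite linear systems}
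\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du and Fan [arXiv:2601.07455] accelerate TriCG for symmetric quasi-definite (SQD) linear systems by deflating $k$ approximate elliptic singular triplets, computed by a restarted Saunders--Simon--Yip process. Their residual bound contains a term proportional to the tolerance for the triplets. We give the sharp form of this term and then remove it by modifying the deflated system. The modified system is again SQD and uses two further pairs of basis vectors. If the $k$th approximate elliptic singular value exceeds the $(k+1)$st exact one, then every elliptic singular value of the modified system is at most its counterpart under exact deflation, however large the residuals of the triplets are. One further pair does not suffice. Under the same condition, we obtain convergence bounds governed only by the $(k+1)$st elliptic singular value, both for the modified system and for the unmodified TriCG method with deflated restarting. All results assume exact arithmetic and no early termination of the process.
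\end{abstract}

\section{Introduction}

The subject of this paper is the symmetric quasi-definite (SQD) linear system
\begin{equation}\label{eq:problem}
\mb K\mb w=\mb f,\qquad
\mb K=\mat{\mb M&\mb A\\ \mb A^\top&-\mb N},\quad
\mb f=\mat{\mb b\\ \mb c},
\end{equation}
in which $\mb M\in\mathbb R^{m\times m}$ and $\mb N\in\mathbb R^{n\times n}$ are symmetric positive definite (SPD) and $\mb A\in\mathbb R^{m\times n}$. Such systems occur in regularized optimization and in stabilized mixed finite element methods \cite{OA,V}. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $\mb M^{-1/2}\mb A\mb N^{-1/2}$ are known as the elliptic singular values of $\mb A$. We also call them the elliptic singular values of the SQD matrix $\mb K$, and we write $\mb H=\diag(\mb M,\mb N)$.

Montoison and Orban \cite{MO} designed the short-recurrence methods TriCG and TriMR for \eqref{eq:problem}. Both rest on a generalization (gSSY) of the Saunders--Simon--Yip process \cite{SSY}. Du and Fan \cite{DF2} recently proved convergence bounds for the two methods, with convergence factors that tend to one as $\sigma_1$ grows.

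Deflation aims to remove the part of the spectrum responsible for slow convergence. It is well developed for CG \cite{N,SYEG,AMNW}, where the effect of inexact subspaces was analyzed by Kahl and Rittich \cite{KR}. A general framework is given in \cite{GGLN}. Structure-preserving variants exist for saddle point systems \cite{DKR} and shifted skew-symmetric systems \cite{MM}.

For SQD systems, Du and Fan \cite{DF1} introduced a gSSY process with deflated restarting (gSSY-DR) and the associated solver TriCG-DR. The process yields $k$ approximate elliptic singular triplets, with values $\ts_1\ge\dots\ge\ts_k$ and residuals at most $\eps$. These define a projector $\cP$ and a deflated system $\cP\mb K\tb w=\cP\mb f$. The main estimate of that paper \cite[Theorem 5]{DF1} states that the vector $\mb w$ recovered from an approximate solution $\tb w$ satisfies
\begin{equation}\label{eq:DF}
\norm{\mb f-\mb K\mb w}_\Hi\le\norm{\cP(\mb f-\mb K\tb w)}_\Hi
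+\eps\sqrt k\,\bigl((1+\ts_k^2)^{-1/2}\norm{\mb f}_\Hi+\sqrt2\,\norm{\tb w}_{\mb H}\bigr).
\end{equation}
This guarantees an accurate solution only for accurate triplets, and it gives no convergence rate. The experiments in \cite{DF1} use $\eps\le10^{-10}$.

We show that accurate triplets are not needed. We first find the sharp form of \eqref{eq:DF}, which shows that an additional term is unavoidable for that deflated system. We therefore replace the system by an SQD system $\hb K\hb w=\hb f$, built from the triplets and the next two pairs of gSSY-DR vectors. For this system our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:DF} by
\[
\norm{\mb f-\mb K\mb w}_\Hi\le\norm{\hb f-\hb K\hb w}_\Hi,
\]
with no condition on the accuracy of the triplets. If $\ts_k>\sigma_{k+1}$, it also shows that the elliptic singular values of $\hb K$ satisfy
\[
\hs_i\le\sigma_{k+i}\qquad\text{for all } i\ge1 .
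\]
The numbers on the right are the values left by exact deflation. Without the condition $\ts_k>\sigma_{k+1}$, we still have $\hs_1\le\sigma_{k+1}+\sum_{i\le k}(\sigma_i-\ts_i)$. Convergence bounds for TriCG and TriMR with arbitrary right-hand sides follow. We further show that one additional pair of vectors is not enough, give a sharp bound on $\hs_1$ for subspaces from any other source, and bound the residuals of TriCG-DR itself independently of $\eps$.

Several ingredients are known. Eliminating an arbitrary subspace through a Schur complement is the classical form of deflation \cite{N,GGLN}, and elimination and inversion preserve quasi-definiteness \cite{V}. The weaker inequality $\hs_i\le\sigma_i$ is an instance of the interlacing of phases of sectorial matrices \cite{WCKQ}. Our inertia argument is in the spirit of Lehmann's eigenvalue bounds \cite[Chapter 10]{P}. That subspaces other than singular subspaces can be optimal in the spectral norm is known from the theory of $n$-widths; see \cite{FMSS} and the work of Karlovitz discussed there. To our knowledge, the comparison with exact deflation and the resulting convergence bounds are new.

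Section~\ref{sec:review} collects the facts we need about TriCG, TriMR, and gSSY-DR. Section~\ref{sec:proj} sharpens \eqref{eq:DF}. The new deflated system is constructed in section~\ref{sec:sqd}, and the main theorem is proved in section~\ref{sec:esv}. Section~\ref{sec:dr} treats TriCG-DR, and section~\ref{sec:end} concludes.

\emph{Notation}. Matrices and vectors are set in bold, and $\mb e_i$ is the $i$th coordinate vector. The symbol $\norm{\cdot}$ stands for the 2-norm, and $\norm{\mb x}_{\mb M}=(\mb x^\top\mb M\mb x)^{1/2}$. We write $(\mb x;\mb y)$ for a stacked vector and $\preceq$ for the positive semidefinite order. Lists of singular values are nonincreasing and are continued by zeros. We set $0^0=1$.

\section{TriCG, TriMR, and the gSSY-DR process}\label{sec:review}

Throughout, arithmetic is exact, and we assume that each gSSY process runs long enough to produce the basis matrices under discussion. All our statements are invariant under the scaling
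\[
\mb A\to\mb M^{-1/2}\mb A\mb N^{-1/2},\qquad \mb w\to\mb H^{1/2}\mb w,\qquad \mb f\to\mb H^{-1/2}\mb f,
\]
with left and right basis vectors multiplied by $\mb M^{1/2}$ and $\mb N^{1/2}$. \emph{In all proofs we therefore take $\mb M=\mb I$ and $\mb N=\mb I$.} Then
\begin{equation}\label{eq:square}
\mb K^2=\diag(\mb I+\mb A\mb A^\top,\ \mb I+\mb A^\top\mb A),\qquad
\mb I\preceq\mb K^2\preceq(1+\sigma_1^2)\mb I .
\end{equation}
More generally, a congruence by a nonsingular block diagonal matrix, with blocks of orders $m$ and $n$, does not change the elliptic singular values of $\mb K$.

After $j$ steps from $\mb b$ and $\mb c$, the gSSY process provides an $\mb M$-orthonormal basis $\mb U_j$ and an $\mb N$-orthonormal basis $\mb V_j$. The search space $\range(\diag(\mb U_j,\mb V_j))$ is the $j$th block Krylov subspace of $\Hi\mb K$ generated by $\Hi(\mb b;\mb 0)$ and $\Hi(\mb 0;\mb c)$. In this space, the TriCG iterate $\mb w_j^{\rm CG}$ satisfies the Galerkin condition, and the TriMR iterate $\mb w_j^{\rm MR}$ minimizes the $\Hi$-norm of the residual \cite{MO}. For $s\ge0$, let
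\[
\rho(s)=\frac{\sqrt{1+s^2}-1}{\sqrt{1+s^2}+1}.
\]
The standard Chebyshev estimate, applied in the variable $t^2$, gives for each integer $d\ge0$ a polynomial $\pi_d$ of degree at most $d$ such that
\begin{equation}\label{eq:cheb}
\pi_d(0)=1,\qquad |\pi_d(t)|\le2\rho(s)^{\lfloor d/2\rfloor}\quad\text{for } 1\le t^2\le1+s^2 .
\end{equation}
The next lemma is due to Du and Fan \cite[Theorems 4.1 and 5.1]{DF2}. We include their short argument.

\begin{lemma}\label{lem:conv}
If $\sigma_1\le s$, then
\[
\norm{\mb K^{-1}\mb f-\mb w_j^{\rm CG}}_{\mb H}\le\norm{\mb f-\mb K\mb w_j^{\rm MR}}_\Hi\le2\rho(s)^{\lfloor j/2\rfloor}\norm{\mb f}_\Hi .
\]
\end{lemma}

\begin{proof}
The vector $\pi_j(\mb K)\mb f$ is the residual of an element of the search space, so \eqref{eq:square} and \eqref{eq:cheb} give the second inequality. Let $\mb d$ and $\mb d'$ be the errors of TriCG and TriMR. The matrix $\mb J=\diag(\mb I_m,-\mb I_n)$ preserves the search space and commutes with $\mb K^2$. Hence the Galerkin condition gives
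\[
\norm{\mb d}^2=\mb d^\top\mb J\mb K\mb d=(\mb d')^\top\mb J\mb K\mb d\le\norm{\mb K\mb J\mb d'}\,\norm{\mb d}=\norm{\mb K\mb d'}\,\norm{\mb d}.\qedhere
\]
\end{proof}

We now recall the output of gSSY-DR$(p,k)$ from \cite[section 4]{DF1}. Each cycle builds bases of dimension $p>k$ and retains the $k$ largest singular triplets of the projected matrix. Denote the resulting approximate triplets of $\mb A$ by $\tb U_k$, $\tb V_k$, and $\tS_k=\diag(\ts_1,\dots,\ts_k)$. There are vectors $\mb g,\mb h\in\mathbb R^k$ such that
\begin{equation}\label{eq:ritz}
\mb A\tb V_k=\mb M\tb U_k\tS_k+\mb M\tb u_{k+1}\mb g^\top,\qquad
\mb A^\top\tb U_k=\mb N\tb V_k\tS_k+\mb N\tb v_{k+1}\mb h^\top .
\end{equation}
The stopping criterion of \cite{DF1} is $\max\{\norm{\mb g}_\infty,\norm{\mb h}_\infty\}\le\eps$. The next cycle appends the columns $\tb u_{k+1},\tb u_{k+2},\dots$ and $\tb v_{k+1},\tb v_{k+2},\dots$, keeping the bases $\mb M$- and $\mb N$-orthonormal. For $j\ge k+1$,
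\begin{equation}\label{eq:dr}
\mb A\tb V_j=\mb M\tb U_j\tb T_j+\widetilde\beta_{j+1}\mb M\tb u_{j+1}\mb e_j^\top,\qquad
\mb A^\top\tb U_j=\mb N\tb V_j\tb T_j^\top+\widetilde\gamma_{j+1}\mb N\tb v_{j+1}\mb e_j^\top .
\end{equation}
Here $\widetilde\beta_{j+1},\widetilde\gamma_{j+1}\ge0$, and a term with zero coefficient is absent. The leading $k\times k$ block of $\tb T_j$ is $\tS_k$. Outside its leading $(k+1)\times(k+1)$ block, $\tb T_j$ is tridiagonal. The recurrences may be continued past $j=p$.

The only measure of the quality of the triplets that enters our main theorem is the index
\begin{equation}\label{eq:ell}
\ell=\max\{i:\ 0\le i\le k,\ \ts_i>\sigma_{i+1}\},\qquad \ts_0:=\infty .
\end{equation}
Thus $\ell=k$ precisely when $\ts_k>\sigma_{k+1}$. Interlacing gives $\ts_i\le\sigma_i$ for $1\le i\le k$. For $\ell<i\le k$ we have $\sigma_i-\sigma_{i+1}\le\sigma_i-\ts_i$. Summing these inequalities shows that in every case
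\begin{equation}\label{eq:gapfree}
\sigma_{\ell+1}\le\sigma_{k+1}+\sum_{i=1}^k(\sigma_i-\ts_i).
\end{equation}

\section{Deflation by projection}\label{sec:proj}

Let $\mb U\in\mathbb R^{m\times q}$ and $\mb V\in\mathbb R^{n\times q}$ be any matrices with $\mb U^\top\mb M\mb U=\mb V^\top\mb N\mb V=\mb I_q$. Define
\begin{gather*}
\mb T=\mb U^\top\mb A\mb V,\qquad \mb Z=\diag(\mb U,\mb V),\qquad
\mb L=\mb Z^\top\mb K\mb Z=\mat{\mb I&\mb T\\ \mb T^\top&-\mb I},\qquad
\mb w_0=\mb Z\mb L^{-1}\mb Z^\top\mb f,\\
\mb P=\mb I-\mb M\mb U\mb U^\top,\qquad \mb Q=\mb I-\mb V\mb V^\top\mb N,\qquad \cP=\diag(\mb P,\mb Q^\top).
\end{gather*}
The residuals of the two subspaces are $\mb E_u=\mb A\mb V-\mb M\mb U\mb T$ and $\mb E_v=\mb A^\top\mb U-\mb N\mb V\mb T^\top$. They satisfy
\begin{equation}\label{eq:E}
\mb K\mb Z=\mb H\mb Z\mb L+\mb E,\qquad \mb E:=\mat{\mb 0&\mb E_u\\ \mb E_v&\mb 0},\qquad \mb Z^\top\mb E=\mb 0 .
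\end{equation}
The scheme of \cite{DF1} takes $\mb U=\tb U_k$ and $\mb V=\tb V_k$, solves $\cP\mb K\tb w=\cP\mb f$ approximately, and returns $\mb w=\mb w_0+\cP^\top\tb w$. Its residual obeys the following sharp estimate.

\begin{proposition}\label{prop:sharp}
Let $\eta=\norm{\mb H^{-1/2}\mb E}$. For every $\tb w$, the vector $\mb w=\mb w_0+\cP^\top\tb w$ satisfies
\begin{equation}\label{eq:sharp}
\norm{\mb f-\mb K\mb w}_\Hi\le\norm{\cP(\mb f-\mb K\tb w)}_\Hi+\eta\,\norm{\tb w-\mb w_0}_{\mb H}.
\end{equation}
Whenever $\eta>0$, there are a right-hand side $\mb f$ and an exact solution $\tb w\ne\mb w_0$ of $\cP\mb K\tb w=\cP\mb f$ for which equality holds.
\end{proposition}

\begin{proof}
Put $\mb d=\tb w-\mb w_0$. We have $\cP\mb w_0=\mb 0$ and $\cP(\mb f-\mb K\mb w_0)=\mb f-\mb K\mb w_0$. Together with \eqref{eq:E}, this gives
\[
(\mb f-\mb K\mb w)-\cP(\mb f-\mb K\tb w)=(\cP\mb K-\mb K\cP)\mb d=\mb E\mb Z^\top\mb d-\mb Z\mb E^\top\cP\mb d .
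\]
The last two terms are orthogonal. The squared norm of their difference is therefore at most $\eta^2(\norm{\mb Z^\top\mb d}^2+\norm{\cP\mb d}^2)=\eta^2\norm{\mb d}^2$, which proves \eqref{eq:sharp}.

For equality, let $\tb w$ be a unit left singular vector of $\mb E$ belonging to $\eta$, and let $\mb f=\cP\mb K\tb w$. Then $\mb Z^\top\tb w=\mb 0$, $\mb w_0=\mb 0$, and $\mb w=\tb w$. The residual $\mb f-\mb K\mb w=-\mb Z\mb E^\top\tb w$ has norm $\eta$.
\end{proof}

For triplets that meet the stopping criterion, $\eta=\max\{\norm{\mb g},\norm{\mb h}\}\le\eps\sqrt k$ and $\norm{\mb w_0}_{\mb H}\le(1+\ts_k^2)^{-1/2}\norm{\mb f}_\Hi$. Hence \eqref{eq:sharp} implies \eqref{eq:DF} with $\sqrt2$ replaced by $1$. The equality case shows that the additional term can be removed only by changing the scheme.

\section{A deflated system of SQD form}\label{sec:sqd}

In this section $\mb U$ and $\mb V$ remain arbitrary. We absorb $\mb E_u$ and $\mb E_v$ into all three blocks of the coefficient matrix. With $\mb D_u=(\mb I+\mb T\mb T^\top)^{-1}$ and $\mb D_v=(\mb I+\mb T^\top\mb T)^{-1}$, let
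\begin{equation}\label{eq:hat}
\hb M=\mb M+\mb E_u\mb D_v\mb E_u^\top,\quad
\hb N=\mb N+\mb E_v\mb D_u\mb E_v^\top,\quad
\hb A=\mb P\mb A\mb Q-\mb E_u\mb T^\top\mb D_u\mb E_v^\top .
\end{equation}
These matrices depend on $\mb U$ and $\mb V$ only through their ranges. Our deflated system is
\begin{equation}\label{eq:deflated}
\hb K\hb w=\hb f,\qquad \hb K=\mat{\hb M&\hb A\\ \hb A^\top&-\hb N},\qquad \hb f=\mb f-\mb K\mb w_0 .
\end{equation}
It is SQD because $\hb H:=\diag(\hb M,\hb N)\succeq\mb H$, so TriCG and TriMR apply to it directly. To return to \eqref{eq:problem}, we correct $\hb w$ over $\range(\mb Z)$ by a Galerkin step or by a step that minimizes the $\Hi$-norm of the residual:
\begin{align*}
\Phi_{\rm G}(\hb w)&=\hb w+\mb Z\mb L^{-1}\mb Z^\top(\mb f-\mb K\hb w),\\
\Phi_{\rm R}(\hb w)&=\hb w+\mb Z(\mb L^2+\mb E^\top\Hi\mb E)^{-1}(\mb K\mb Z)^\top\Hi(\mb f-\mb K\hb w).
\end{align*}
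Here $\mb L^2+\mb E^\top\Hi\mb E=(\mb K\mb Z)^\top\Hi\mb K\mb Z$ has order $2q$. The next theorem shows that nothing is lost in this return. For exact triplets, statements of this kind appear in \cite[Proposition 2]{DF1}.

\begin{theorem}\label{thm:transfer}
Let $\mb w_\star$ and $\hb w_\star$ solve \eqref{eq:problem} and \eqref{eq:deflated}. For every $\hb w$,
\[
\norm{\mb w_\star-\Phi_{\rm G}(\hb w)}_{\mb H}\le\norm{\hb w_\star-\hb w}_{\hb H},\qquad
\norm{\mb f-\mb K\Phi_{\rm R}(\hb w)}_\Hi\le\norm{\hb f-\hb K\hb w}_{\hb H^{-1}} .
\]
Both are equalities when $\mb Z^\top\mb H\hb w=\mb 0$, which is the case for all TriCG and TriMR iterates of \eqref{eq:deflated}. Moreover, $\norm{\hb f}_{\hb H^{-1}}\le\norm{\mb f}_\Hi$.
\end{theorem}

\begin{proof}
From $\mb L^{-2}=\diag(\mb D_u,\mb D_v)$ and $\mb L^{-1}=\mb L\mb L^{-2}$, we obtain
\[
\hb H=\mb I+\mb E\mb L^{-2}\mb E^\top,\qquad
\hb K=\cP\mb K\cP-\mb E\mb L^{-1}\mb E^\top+\mb Z\mb J_q\mb Z^\top,\qquad \mb J_q=\diag(\mb I_q,-\mb I_q).
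\]
Complete $\mb U$ and $\mb V$ to orthogonal matrices by $\mb U_\perp$ and $\mb V_\perp$, and put $\mb Z_\perp=\diag(\mb U_\perp,\mb V_\perp)$. In the orthonormal basis $[\mb Z\ \ \mb Z_\perp]$,
\begin{equation}\label{eq:blocks}
\mb K=\mat{\mb L&\mb C^\top\\ \mb C&\mb K_2},\qquad
\hb K=\mat{\mb J_q&\\ &\mb S},\qquad
\hb H=\mat{\mb I&\\ &\mb I+\mb G\mb G^\top},
\end{equation}
where $\mb C=\mb Z_\perp^\top\mb E$, $\mb G=\mb C\mb L^{-1}$, and $\mb S=\mb K_2-\mb C\mb L^{-1}\mb C^\top$. In the same basis, write $\mb f=(\mb f_1;\mb f_2)$ and $\hb w=(\mb z_1;\mb z_2)$. Then
\[
\hb f=(\mb 0;\ \mb f_2-\mb G\mb f_1),\qquad
\Phi_{\rm G}(\hb w)=\bigl(\mb L^{-1}(\mb f_1-\mb C^\top\mb z_2);\ \mb z_2\bigr).
\]
Let $\mb r=\mb f_2-\mb G\mb f_1-\mb S\mb z_2$ and $\mb d=\mb S^{-1}\mb r$. Block elimination gives
\[
\mb f-\mb K\Phi_{\rm G}(\hb w)=(\mb 0;\mb r),\qquad
\mb w_\star-\Phi_{\rm G}(\hb w)=(-\mb G^\top\mb d;\mb d),\qquad
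\hb w_\star-\hb w=(-\mb z_1;\mb d).
\]
It follows that
\[
\norm{\hb w_\star-\hb w}_{\hb H}^2=\norm{\mb z_1}^2+\norm{\mb w_\star-\Phi_{\rm G}(\hb w)}^2 .
\]
The residual of $\Phi_{\rm R}(\hb w)$ is the orthogonal projection of $(\mb 0;\mb r)$ onto $\range(\mb K\mb Z)^\perp$. This space is spanned by the columns of $(-\mb G^\top;\mb I)$, so the projection has squared norm $\mb r^\top(\mb I+\mb G\mb G^\top)^{-1}\mb r$. Since $\hb f-\hb K\hb w=(-\mb J_q\mb z_1;\mb r)$, we get
\[
\norm{\hb f-\hb K\hb w}_{\hb H^{-1}}^2=\norm{\mb z_1}^2+\norm{\mb f-\mb K\Phi_{\rm R}(\hb w)}^2 .
\]
This proves both inequalities, with equality when $\mb z_1=\mb Z^\top\hb w=\mb 0$.

In the original coordinates write $\hb f=(\hb b;\hb c)$. The space $\range(\mb Z_\perp)$ contains $(\hb b;\mb 0)$ and $(\mb 0;\hb c)$, and it is invariant under $\hb K$ and $\hb H^{-1}$. It therefore contains all iterates. Finally, the choice $\hb w=\mb 0$ gives $\norm{\hb f}_{\hb H^{-1}}=\min_{\mb z}\norm{\mb f-\mb K\mb Z\mb z}\le\norm{\mb f}$.
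\end{proof}

\begin{remark}
Let $\mb U=\tb U_q$ and $\mb V=\tb V_q$ with $q\ge k+1$. By \eqref{eq:dr}, $\mb E_u$ and $\mb E_v$ have rank at most one, and
\[
\hb M^{-1}=\mb M^{-1}-\frac{\mu}{1+\mu}\tb u_{q+1}\tb u_{q+1}^\top,\qquad
\mu=\widetilde\beta_{q+1}^2\,\mb e_q^\top\mb D_v\mb e_q .
\]
An analogous formula holds for $\hb N^{-1}$. If $\mb M\mb U$ and $\mb N\mb V$ are stored, an iteration for \eqref{eq:deflated} needs the same products with $\mb A,\mb A^\top$ and solves with $\mb M,\mb N$ as an iteration for \eqref{eq:problem}, plus $O(q(m+n))$ operations. For $q=k+2$, the data in \eqref{eq:hat} are available after two steps of the next gSSY-DR cycle. They can be reused for every right-hand side.
\end{remark}

\section{Elliptic singular values of the deflated system}\label{sec:esv}

Let $\hs_1\ge\hs_2\ge\cdots$ be the elliptic singular values of $\hb K$. We first express them through a compression of $\mb A$.

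\begin{lemma}\label{lem:compression}
Let $\mb M=\mb I$ and $\mb N=\mb I$, and put $\mb F_u=(\mb I+\mb A\mb A^\top)^{-1/2}$ and $\mb F_v=(\mb I+\mb A^\top\mb A)^{-1/2}$. Let the columns of $\mb X$ and $\mb Y$ be orthonormal bases of $\mb F_u\nul(\mb U^\top)$ and $\mb F_v\nul(\mb V^\top)$. Then the $\hs_i$ are the singular values of $\mb X^\top\mb A\mb Y$. In particular, $\hs_i\le\sigma_i$, and no $\hs_i$ increases when $\range(\mb U)$ and $\range(\mb V)$ are enlarged.
\end{lemma}

\begin{proof}
If $q=m$ or $q=n$, then $\hb A=\mb 0$ and the claim is trivial. Otherwise, \eqref{eq:blocks} shows that the $\hs_i$ are the elliptic singular values of the SQD matrix $\mb S$.

Let $\mb F=\diag(\mb F_u,\mb F_v)$. By \eqref{eq:square}, $\mb F=(\mb K^2)^{-1/2}$, so $\mb K^{-1}=\mb F\mb K\mb F$. After scaling, this identity shows that every SQD matrix is related to its inverse by a block diagonal congruence. Hence $\mb S$ has the same elliptic singular values as
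\[
\mb S^{-1}=\mb Z_\perp^\top\mb K^{-1}\mb Z_\perp=(\mb F\mb Z_\perp)^\top\mb K(\mb F\mb Z_\perp).
\]
A further block diagonal congruence replaces $\mb F\mb Z_\perp$ by $\diag(\mb X,\mb Y)$. The resulting matrix has diagonal blocks $\mb I$ and $-\mb I$ and off-diagonal block $\mb X^\top\mb A\mb Y$. The last assertions hold because a compression does not increase any singular value.
\end{proof}

The following lemma is the key step. It imposes no condition on $\mb E_u$, $\mb E_v$, or $\range(\mb V)$.

\begin{lemma}\label{lem:key}
Let $\mathcal G\subseteq\mathbb R^m$ be a subspace of dimension $r$, and let $\nu\ge0$. Suppose that
\[
\mathcal G+\mb M^{-1}\mb A\mb N^{-1}\mb A^\top\mathcal G\subseteq\range(\mb U),\qquad
\norm{\mb A^\top\mb z}_{\mb N^{-1}}\ge\nu\norm{\mb z}_{\mb M}\quad\text{for all }\mb z\in\mathcal G .
\]
Then $\hs_i\le\sigma_{r+i}$ for every $i\ge1$ with $\sigma_{r+i}<\nu$.
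\end{lemma}

\begin{proof}
Put $s=\sigma_{r+i}$ and $\mb B=\mb A\mb A^\top-s^2\mb I$. The matrix $\mb B$ has fewer than $r+i$ positive eigenvalues. It is positive definite on $\mathcal G$ because $\nu>s$.

Suppose that $\hs_i>s$. By Lemma~\ref{lem:compression}, the $i$th singular value of $\mb X^\top\mb A$ also exceeds $s$. Thus $\mb B$ is positive definite on an $i$-dimensional subspace of $\mb F_u\nul(\mb U^\top)$. Equivalently, $\mb F_u\mb B\mb F_u$ is positive definite on an $i$-dimensional subspace $\mathcal X\subseteq\nul(\mb U^\top)$. For $t\ge0$,
\[
\frac{t-s^2}{1+s^2}-\frac{t-s^2}{1+t}=\frac{(t-s^2)^2}{(1+s^2)(1+t)}\ge0 .
\]
Applying this to the eigenvalues of $\mb A\mb A^\top$ yields $\mb F_u\mb B\mb F_u\preceq(1+s^2)^{-1}\mb B$. Hence $\mb B$ is positive definite on $\mathcal X$.

Both $\mathcal G$ and $\mb B\mathcal G$ lie in $\range(\mb U)$, which is orthogonal to $\mathcal X$. So $\mathcal G+\mathcal X$ has dimension $r+i$, and $\mb x^\top\mb B\mb z=0$ for $\mb x\in\mathcal X$ and $\mb z\in\mathcal G$. It follows that $\mb B$ is positive definite on $\mathcal G+\mathcal X$, a contradiction.
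\end{proof}

For a general $\mathcal G$, the first hypothesis may require $2r$ columns in $\mb U$. For gSSY-DR, the rank-one residuals in \eqref{eq:ritz} and \eqref{eq:dr} reduce the number of additional columns to two. This leads to our main result.

\begin{theorem}\label{thm:main}
Let $\{\tb U_k,\tb V_k,\tS_k\}$ be the triplets at the end of any cycle of {\rm gSSY-DR}$(p,k)$, whether or not they meet the stopping criterion, and let $\ell$ be given by \eqref{eq:ell}. For an arbitrary right-hand side $\mb f$, construct \eqref{eq:deflated} with $\mb U=\tb U_{k+2}$ and $\mb V=\tb V_{k+2}$.
\begin{enumerate}
\item[\rm(a)] For every $\hb w$,
\[
\norm{\mb f-\mb K\Phi_{\rm R}(\hb w)}_\Hi\le\norm{\hb f-\hb K\hb w}_{\hb H^{-1}}\le\norm{\hb f-\hb K\hb w}_\Hi .
\]
\item[\rm(b)] For every $i\ge1$, we have $\sigma_{k+4+i}\le\hs_i\le\sigma_{\ell+i}$.
\item[\rm(c)] With $s=\sigma_{\ell+1}$, the TriCG and TriMR iterates of \eqref{eq:deflated} satisfy
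\begin{gather*}
\norm{\mb w_\star-\Phi_{\rm G}(\hb w_j^{\rm CG})}_{\mb H}\le\norm{\mb f-\mb K\Phi_{\rm R}(\hb w_j^{\rm MR})}_\Hi\le2\rho(s)^{\lfloor j/2\rfloor}\norm{\mb f}_\Hi,\\
\norm{\mb f-\mb K\Phi_{\rm R}(\hb w_j^{\rm CG})}_\Hi\le2\sqrt{1+s^2}\,\rho(s)^{\lfloor j/2\rfloor}\norm{\mb f}_\Hi .
\end{gather*}
\end{enumerate}
In particular, if $\ts_k>\sigma_{k+1}$, then $\hs_i\le\sigma_{k+i}$ for all $i$, and {\rm(c)} holds with $s=\sigma_{k+1}$. In general, $s$ is bounded by \eqref{eq:gapfree}.
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:transfer} and $\hb H\succeq\mb H$.

If $\ell=0$, the upper bound in (b) is contained in Lemma~\ref{lem:compression}. Otherwise, let $\mathcal G$ be the span of the first $\ell$ columns of $\tb U_k$. By \eqref{eq:ritz} and by \eqref{eq:dr} with $j=k+1$,
\[
\mb A\mb A^\top\mathcal G\subseteq\mb A\range(\tb V_{k+1})\subseteq\range(\tb U_{k+2}).
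\]
Each $\mb z\in\mathcal G$ has the form $\tb U_k\mb a$, where only the first $\ell$ entries of $\mb a$ can be nonzero. Then \eqref{eq:ritz} gives
\[
\norm{\mb A^\top\mb z}^2=\norm{\tS_k\mb a}^2+(\mb h^\top\mb a)^2\ge\ts_\ell^2\norm{\mb z}^2 .
\]
Since $\ts_\ell>\sigma_{\ell+1}\ge\sigma_{\ell+i}$, Lemma~\ref{lem:key} with $\nu=\ts_\ell$ yields $\hs_i\le\sigma_{\ell+i}$.

For the lower bound, note that $\mb P\mb A\mb Q=\mb A-\mb U\mb U^\top\mb A-\mb E_u\mb V^\top$ and that $\range(\hb M^{-1/2}-\mb I)\subseteq\range(\mb E_u)$. The range of $\hb M^{-1/2}\hb A-\mb A$ therefore lies in $\range(\mb U)+\range(\mb E_u)$, which has dimension at most $k+3$. The matrix $\hb N^{-1/2}-\mb I$ has rank at most one. Hence $\hb M^{-1/2}\hb A\hb N^{-1/2}-\mb A$ has rank at most $k+4$, and Weyl's inequality gives $\sigma_{k+4+i}\le\hs_i$.

For (c), we have $\hs_1\le s$ by (b), so Lemma~\ref{lem:conv} applies to \eqref{eq:deflated}. The equalities in Theorem~\ref{thm:transfer} and the bound $\norm{\hb f}_{\hb H^{-1}}\le\norm{\mb f}$ give the first line. The second line follows from (a) and the first line, because \eqref{eq:square} for the scaled matrix $\hb K$ gives $\norm{\hb f-\hb K\hb w}_{\hb H^{-1}}\le\sqrt{1+s^2}\,\norm{\hb w_\star-\hb w}_{\hb H}$.
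\end{proof}

\begin{remark}
In the first experiment of \cite{DF1}, $\sigma_1=10^5$, $\sigma_{60}=1000$, and $\sigma_{61}=800$, and the tolerance is $\eps=10^{-10}$. For $k=60$, Theorem~\ref{thm:main} gives $\hs_1\le800$ as soon as $\ts_{60}$ has a relative error below $20\%$.

Some condition such as $\ts_k>\sigma_{k+1}$ is needed, and a small $\eps$ cannot replace it. If the starting vectors have no component along a leading pair of elliptic singular vectors, then neither does any basis vector, and Lemma~\ref{lem:compression} gives $\hs_1=\sigma_1$.
\end{remark}

The number $k+2$ in Theorem~\ref{thm:main} cannot be lowered in general, even at the price of a constant factor.

\begin{proposition}\label{prop:two}
For every $t>0$, there is a problem with $m=n=4$ for which the first cycle of {\rm gSSY-DR}$(3,2)$ yields $\ts_2=1>\sigma_3$, while deflation with $\tb U_q$ and $\tb V_q$, for $q=2$ or $q=3$, gives $\hs_1\ge t^3/(3t^2+4)$.
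\end{proposition}

\begin{proof}
Take $\mb M=\mb N=\mb I$ and
\[
\mb A=\mat{1&0&0&1\\ 0&-1&0&1\\ 0&0&0&t\\ 1&1&t&t},\qquad
\mb b=\mb c=\mat{t\\ t\\ -2\\ 0}.
\]
For these data the gSSY process is the Lanczos process. We have $\mb A\mb b=t(\mb e_1-\mb e_2)$, $\mb A^2\mb b=t(\mb e_1+\mb e_2)$, and $\mb A^3\mb b=t(\mb e_1-\mb e_2+2\mb e_4)$. So the first three basis vectors have the same span as $\mb e_1,\mb e_2,\mb e_3$, and the fourth is $\pm\mb e_4$. The projected matrix has eigenvalues $-1,0,1$, and these strictly interlace the eigenvalues of $\mb A$. Thus $\ts_1=\ts_2=1>\sigma_3$.

For $q=3$ we may use the bases $\mb U=\mb V=[\mb e_1\ \mb e_2\ \mb e_4]$. Then $\mb P\mb A\mb Q=\mb 0$, and the only nonzero entry of $\mb E_u=\mb E_v$ is $t$, in position $(3,3)$. Moreover,
\[
\mb T=\mat{1&0&1\\ 0&-1&1\\ 1&1&t},\qquad
(\mb I+\mb T^2)^{-1}\mb e_3=\frac1{2(t^2+4)}\mat{-t-2\\ 2-t\\ 4}.
\]
Substitution into \eqref{eq:hat} gives
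\[
\hb M=\hb N=\mb I+\frac{2t^2}{t^2+4}\mb e_3\mb e_3^\top,\qquad
\hb A=-\frac{t^3}{t^2+4}\mb e_3\mb e_3^\top .
\]
Hence $\hs_1=t^3/(3t^2+4)$. By Lemma~\ref{lem:compression}, the value for $q=2$ is at least as large.
\end{proof}

We close this section with subspaces that need not come from gSSY-DR. Let $\mb U_\star$ and $\mb V_\star$ contain $k$ leading pairs of exact elliptic singular vectors. Let $\sin\theta_u$ be the largest $\mb M$-distance from an $\mb M$-unit vector of $\range(\mb U_\star)$ to $\range(\mb U)$, with $0\le\theta_u\le\pi/2$. Define $\theta_v$ in the same way from $\mb N$, $\mb V_\star$, and $\mb V$.

\begin{theorem}\label{thm:angle}
Assume that $\theta_u,\theta_v<\pi/2$. Put $s=\sigma_{k+1}$, $\tau=\tan\theta_u\tan\theta_v$, and $a=s+\sqrt{(1+s^2)(1+\tau)}$. Then
\[
\hs_1\le s+\frac{(1+s^2)\tau}{2a}=\frac12\Bigl(a-\frac1a\Bigr).
\]
For all $s\ge0$ and $\tau\ge0$, equality is attained by an example with $m=n=2$ and $k=q=1$.
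\end{theorem}

\begin{proof}
The two expressions agree because $a^2-2as-1=(1+s^2)\tau$. Call their common value $\lambda$. Expanding $(\sigma-a)^2\ge0$ gives
\begin{equation}\label{eq:tangent}
\sigma\le\lambda+\frac{1+\sigma^2}{2a}\qquad\text{for all real }\sigma .
\end{equation}
Let $\mb x\in\nul(\mb U^\top)$ and $\mb y\in\nul(\mb V^\top)$, with orthogonal decompositions $\mb x=\mb U_\star\mb x_1+\mb x_2$ and $\mb y=\mb V_\star\mb y_1+\mb y_2$. We have $\norm{\mb x_1}=\norm{\mb U_\star^\top\mb P\mb x}\le\sin\theta_u\norm{\mb x}$, and therefore
\[
\norm{\mb x_1}\le\tan\theta_u\norm{\mb x_2}\le\tan\theta_u\sqrt{1+s^2}\,\norm{\mb F_u\mb x_2}.
\]
The same holds for $\mb y$. With $\omega=\norm{\mb F_u\mb x_2}\,\norm{\mb F_v\mb y_2}$, we obtain $\norm{\mb x_1}\norm{\mb y_1}\le(1+s^2)\tau\omega$.

The coordinates of $\mb F_u\mb x$ and $\mb F_v\mb y$ along $\mb U_\star$ and $\mb V_\star$ are $\xi_i=(1+\sigma_i^2)^{-1/2}\mb e_i^\top\mb x_1$ and $\zeta_i=(1+\sigma_i^2)^{-1/2}\mb e_i^\top\mb y_1$. By \eqref{eq:tangent} and the Cauchy--Schwarz inequality,
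\begin{align*}
(\mb F_u\mb x)^\top\mb A(\mb F_v\mb y)
&\le\sum_{i=1}^k\sigma_i|\xi_i\zeta_i|+s\omega
\le\lambda\sum_{i=1}^k|\xi_i\zeta_i|+\frac{\norm{\mb x_1}\norm{\mb y_1}}{2a}+s\omega\\
&\le\lambda\Bigl(\sum_{i=1}^k|\xi_i\zeta_i|+\omega\Bigr)
\le\lambda\,\norm{\mb F_u\mb x}\,\norm{\mb F_v\mb y}.
\end{align*}
Lemma~\ref{lem:compression} now gives $\hs_1\le\lambda$. Every inequality in this chain is an equality for $\mb A=\diag(a,s)$, $\mb U=\mb V=(1;-\sqrt\tau)/\sqrt{1+\tau}$, and $\mb x=\mb y=(\sqrt\tau;1)$.
\end{proof}

This bound involves neither $\sigma_1$ nor a gap. For example, $\theta_u,\theta_v\le\pi/3$ implies $\hs_1\le\frac32(1+\sigma_{k+1}^2)^{1/2}$. Projection alone has no such property: for $\mb M=\mb N=\mb I$, $\mb A=\diag(\sigma_1,\sigma_2)$, and $\mb U=\mb V=(\cos\theta;\sin\theta)$, we have $\norm{\mb P\mb A\mb Q}\ge\sigma_1\sin^2\theta$.

\section{Convergence of TriCG with deflated restarting}\label{sec:dr}

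The index \eqref{eq:ell} also controls the unmodified method TriCG-DR$(p,k)$ of \cite[section 5]{DF1}. Each cycle after the first starts from an iterate $\mb w_k$ whose residual $\mb r_k$ is a linear combination of $\mb H(\tb u_{k+1};\mb 0)$ and $\mb H(\mb 0;\tb v_{k+1})$. Let $\mb W_j$ consist of the column pairs $(\tb u_i;\mb 0)$, $(\mb 0;\tb v_i)$ for $i=1,\dots,j$. The iterates of the cycle and their residuals are defined by
\begin{equation}\label{eq:galerkin}
\mb w_j=\mb w_k+\mb W_j\mb z,\qquad
(\mb W_j^\top\mb K\mb W_j)\mb z=\mb W_j^\top\mb r_k,\qquad
\mb r_j=\mb f-\mb K\mb w_j .
\end{equation}
In the restarting stage the cycle ends at $j=p$, and in the non-restarting stage it continues. Our proof combines interlacing with the polynomial argument of Demko, Moss, and Smith \cite{DMS} for the decay of inverses of band matrices.

\begin{theorem}\label{thm:dr}
Consider any cycle of {\rm TriCG-DR}$(p,k)$ after the first, in either stage. Let $\ell$ be the index \eqref{eq:ell} of the triplets with which it starts, and let $s=\sigma_{\ell+1}$. Then every iterate of the cycle with $j\ge k+2$ satisfies
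\[
\norm{\mb r_j}_\Hi\le2s\,\rho(s)^{\lfloor(j-k-2)/2\rfloor}\norm{\mb r_k}_\Hi .
\]
The bound holds with the same $s$ in all later cycles. If $\ts_k>\sigma_{k+1}$, then $s=\sigma_{k+1}$.
\end{theorem}

\begin{proof}
Let $\mb x\perp\range(\tb U_{k+1})$ and $\mb y\perp\range(\tb V_{k+1})$ be unit vectors. By \eqref{eq:ritz},
\[
[\tb U_k\ \ \mb x]^\top\mb A\,[\tb V_k\ \ \mb y]=\diag(\tS_k,\ \mb x^\top\mb A\mb y).
\]
A compression of $\mb A$ has at most $\ell$ singular values larger than $s$, and $\ts_1,\dots,\ts_\ell$ are larger than $s$. Therefore $|\mb x^\top\mb A\mb y|\le s$. For $j\ge k+2$, it follows that $\widetilde\beta_{j+1},\widetilde\gamma_{j+1}\le s$. It also follows that the submatrix of $\tb T_j$ with rows and columns $k+2,\dots,j$ has norm at most $s$.

Partition $\mb z=(\mb z_1;\dots;\mb z_j)$ with $\mb z_i\in\mathbb R^2$. Applying \eqref{eq:square} to the projected matrix gives $\norm{\mb z}\le\norm{\mb r_k}$. Since $\mb r_k\in\range(\mb W_j)$, relations \eqref{eq:dr} and \eqref{eq:galerkin} give
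\[
\mb r_j=-\bigl(\widetilde\beta_{j+1}(\mb e_2^\top\mb z_j)\tb u_{j+1};\ \widetilde\gamma_{j+1}(\mb e_1^\top\mb z_j)\tb v_{j+1}\bigr),
\qquad\text{so}\qquad \norm{\mb r_j}\le s\norm{\mb z_j}.
\]

Let $\mb S'$ be the trailing submatrix of $\mb W_j^\top\mb K\mb W_j$ with block indices $k+2,\dots,j$. Put $\mb z'=(\mb z_{k+2};\dots;\mb z_j)$ and $d=j-k-2$. The matrix $\mb S'$ is symmetric and block tridiagonal with $d+1$ block rows, and $\mb I\preceq(\mb S')^2\preceq(1+s^2)\mb I$. Block rows $k+2,\dots,j$ of the projected system in \eqref{eq:galerkin} have zero right-hand side, and only the first of them involves an unknown outside $\mb z'$. Hence $\mb S'\mb z'$ vanishes outside its first block. Consequently, the last block of $(\mb S')^i\mb z'$ is zero for $1\le i\le d$. Since $\pi_d(0)=1$, the last block of $\pi_d(\mb S')\mb z'$ equals $\mb z_j$. By \eqref{eq:cheb},
\[
\norm{\mb z_j}\le\norm{\pi_d(\mb S')}\,\norm{\mb z'}\le2\rho(s)^{\lfloor d/2\rfloor}\norm{\mb r_k},
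\]
which proves the bound.

Finally, $\tS_k$ is a submatrix of $\tb T_p$, so no $\ts_i$ decreases at a restart. Hence $\ell$ does not decrease. The bound is nondecreasing in $s$, so it remains valid in later cycles.
\end{proof}

For exact leading triplets, the same proof can start at block $k+1$ and gives the exponent $\lfloor(j-k-1)/2\rfloor$. Once $\ts_k>\sigma_{k+1}$, the inaccuracy of the triplets thus costs one iteration in this bound. Theorem~\ref{thm:dr} also gives a sufficient condition for linear convergence during the restarting stage. If $p\ge k+2$ and $2s\rho(s)^{\lfloor(p-k-2)/2\rfloor}<1$ in some cycle, then that cycle and every later restarted cycle multiply the residual norm by at most this number.

\section{Concluding remarks and future work}\label{sec:end}

The dependence on the triplet residuals in \eqref{eq:DF} is inherent in deflation by projection, and it disappears for the SQD system \eqref{eq:deflated}. With two additional pairs of gSSY-DR vectors, the condition $\ts_k>\sigma_{k+1}$ alone ensures that every elliptic singular value of this system is at most its counterpart under exact deflation. Under the same condition, TriCG-DR satisfies a residual bound that depends on the matrix only through $\sigma_{k+1}$.

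Three questions remain. First, our analysis is in exact arithmetic and we report no numerical experiments, so the effect of rounding errors on \eqref{eq:deflated} is still to be studied. Second, checking $\ts_k>\sigma_{k+1}$ requires an upper bound on $\sigma_{k+1}$, and a practical test would be useful as a rule for ending the restarting stage. Third, our convergence bounds use only the largest remaining elliptic singular value. We have not shown that the refinements in \cite{DF2}, which also use the smallest nonzero ones, carry over to inexact deflation.

\end{document}
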